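\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\best}{best}

\begin{document}
\title{How Much Must Negotiators with Ordinal Preferences Know About Each Other?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties with strict ordinal preferences over $m$ outcomes can negotiate by alternating offers that may not be repeated. With full information, the sub-game perfect equilibrium (SPE) of this protocol selects a Rational Compromise. With no information, it has no ex-post equilibrium. We ask how much information restores one. Each party may ask yes/no questions about the other's preferences, which are answered truthfully, and then plays a pure strategy. For an ex-post equilibrium we show that $\frac m2\log_2\frac43$ questions per party are necessary and sufficient in the worst case, up to $O(\log m)$. With independent uniform preferences, the threshold is reached when the product of the two expected numbers of questions is about $\pi m/8$. For an ex-post SPE we find the exact number of questions, which is about $\log_2(m!/e)$, so almost nothing may remain unknown. Finally, over all finite deterministic perfect-information protocols whose SPE selects a Rational Compromise, the optimal worst-case number for an ex-post SPE is $m\log_2\frac{1+\sqrt5}{2}$, up to $O(\log m)$.
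\end{abstract}

\section{Introduction}
Two parties who must agree on one of finitely many outcomes can often rank the outcomes, even when they cannot assign utilities to them. A simple protocol for this situation is \textit{Voting by Alternating Offers and Vetoes} (VAOV)~\cite{anbarci93}. The parties take turns proposing outcomes, and a rejected outcome is removed for good.

Erlich, Hazon and Kraus~\cite{erlich18} studied VAOV at two extremes. When each party knows the other's preference order, they gave simple strategies that form a sub-game perfect equilibrium (SPE), and showed that its result belongs to the \textit{Rational Compromise} ($RC$)~\cite{kibris07}. When each party knows only her own order, they showed that there is no ex-post equilibrium. That is, however the parties plan to play, for some preferences one of them could have done better.

Real negotiators usually lie between these extremes. They can learn about each other, but learning is costly, and a complete order takes about $m\log m$ bits when there are $m$ outcomes (logarithms are in base $2$). It is therefore natural to ask how much of this information an equilibrium uses. We let each party ask arbitrary yes/no questions about the other's order before the negotiation, and we count the questions needed for an ex-post equilibrium to exist. Throughout, the answers are truthful, preferences are strict, and strategies are pure.

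We make three contributions. First, we determine the information needed for an ex-post equilibrium. In the worst case it is $\frac m2\log\frac43\approx0.208m$ questions per party, up to $O(\log m)$, and at this price the parties can reach the full-information result. We also determine the trade-off between the two parties' numbers of questions. When the orders are independent and uniform, expected numbers $q_1\sqrt m$ and $q_2\sqrt m$ suffice for large $m$ if $q_1q_2>\pi/8$, and do not if $q_1q_2<\pi/8$. The lower bounds hold for every deterministic protocol in which each party can force the result into any set of more than half of the outcomes. In particular, letting the parties talk before they negotiate does not help.

Second, we determine exactly the information needed for an ex-post SPE of VAOV. It suffices for each party to know how the other compares every two outcomes that are not adjacent in her own order, and one of the parties must know all of these comparisons. This distinguishes about $m!/e$ cases, so for large $m$ she saves at most two questions compared with learning everything.

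Third, we show that most of this cost is due to the protocol and not to the bargaining rule. A protocol of growing lists has the same SPE result as VAOV, and has an ex-post SPE with $m\log\varphi+O(\log m)$ questions per party, where $\varphi$ is the golden ratio and $\log\varphi\approx0.694$. Up to $O(\log m)$, no finite deterministic perfect-information protocol whose SPE result is always in $RC$ does better for either party.

\section{Related Work}
Anbarci introduced VAOV and identified its SPE result~\cite{anbarci93,anbarci06}. The work closest to ours is that of Erlich et al.~\cite{erlich18} and its journal version~\cite{hazon24}. We use the ex-post solution concepts of~\cite{erlich18}, whose non-existence theorem is the case of zero questions in our model. We are not aware of earlier bounds on the information that these concepts require in this protocol.

The $RC$ rule is a version of fallback bargaining~\cite{brams01,kibris07}. De Clippel, Eliaz and Knight~\cite{declippel14} study shortlisting protocols for two parties. Barber\`a and Coelho~\cite{barbera22} implement the compromise by protocols in which lists are offered, and Echenique and N\'u\~nez~\cite{echenique26} do so for a continuum of outcomes, requiring a counter-offer to be at least as large as the offer. Our protocol of growing lists is a multi-round variant of theirs. What is new is the count of the information that it needs and the matching lower bound.

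There are known bounds on the communication needed to evaluate social choice rules~\cite{conitzer05,segal07}, to reach an equilibrium~\cite{hart10}, and to provide incentives~\cite{fadel09}. We count instead what each party must reliably know before play begins. Our upper bounds for ex-post equilibrium use the standard random construction of covering designs~\cite{erdos74}. The idea of describing a small set by a half-size superset, at one bit per element, appears in~\cite{carter78,hastad07}. Baybusinov, Fenoaltea and Zhang~\cite{baybusinov22} study a non-strategic negotiation with random orders. Finally, the equivalence relation that arises in our analysis of ex-post SPE was enumerated by Stanley~\cite{stanley12} in a purely combinatorial context.

\section{The Negotiation Protocol}
Parties $p^1,p^2$ have strict orders $\succ_1,\succ_2$ over a set $O$ of $m\ge3$ outcomes. The pair of orders is a \textit{profile}. The \textit{rank} $r_k(o)$ is the number of outcomes that $p^k$ prefers to $o$, and $T_k(a)$ is the set of her $a$ best outcomes. The set $RC$ consists of the outcomes that minimize $\max\{r_1(o),r_2(o)\}$.

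In VAOV the parties offer available outcomes in turn, starting with $p^1$. An accepted offer is the result, and a rejected offer becomes unavailable. If only one outcome is left, it is the result. We write $p^i$ for the current proposer and $p^j$ for the responder. Let $p^{even}$ be the party who proposes when the number of available outcomes is even, and let $p^{odd}$ be the other party.

Since preferences are strict, backward induction assigns a unique result to every subgame. It can be described as follows.

\begin{definition}
The \emph{naming process} on a non-empty set $S\subseteq O$ has steps $0,1,2,\dots$. Party $p^{even}$ moves at the even steps and $p^{odd}$ at the odd steps. The mover names her best outcome of $S$ that she has not yet named. Let $f(S)$ be the first outcome named by both parties.
\end{definition}

The process ends by step $|S|$, which belongs to the party who proposes when $S$ is available. Clearly, $f(S)$ is Pareto optimal in $S$.

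\begin{lemma}\label{lem:f}
The SPE result of a subgame that starts with an offer from the available set $S$ is $f(S)$.
\end{lemma}

This is known in substance~\cite{anbarci06,erlich18}, and we give a short proof in the appendix. We write $o_{eq}=f(O)$. It is the favorite outcome of $p^{odd}$ in $RC$.

We now add partial information. By a \textit{protocol} we mean any deterministic two-party game form with results in $O$.

\begin{definition}
A \emph{plan} of $p^k$ assigns a finite binary decision tree to each of her possible orders. The inner nodes are yes/no questions about the other party's order, and the leaves are pure strategies. Two plans form an \emph{ex-post equilibrium} (an \emph{ex-post SPE}) if at every profile the two selected strategies form a Nash equilibrium (a SPE). The \emph{size} of a plan is the largest number of distinct strategies in one of its trees.
\end{definition}

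A plan that asks at most $q$ questions has size at most $2^q$. Conversely, a plan of size $K$ can be carried out with $\lceil\log K\rceil$ questions, by asking for the index of the selected strategy.

A strategy \textit{excludes} an outcome if no strategy of the other party leads to that outcome against it. Thus, two strategies with result $x$ form a Nash equilibrium if and only if each excludes all the outcomes that the other party prefers to $x$.

\begin{definition}
A protocol is \emph{balanced} if, for every set of more than $m/2$ outcomes, each party has a strategy that forces the result into that set.
\end{definition}

In a balanced protocol a strategy excludes at most $\lfloor m/2\rfloor$ outcomes, since otherwise the other party could force an excluded outcome.

Let $\ell_1=\lceil m/2\rceil-1$ and $\ell_2=\lfloor m/2\rfloor$, so that $\ell_1+\ell_2=m-1$. The following is the maxmin strategy of~\cite{erlich18}, applied to an arbitrary set.

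\begin{strategy}[\textsc{Exclusion Strategy}]\label{str:excl}
Party $p^k$ is given a set $X$ of $\ell_k$ outcomes and an outcome $x\notin X$. As proposer, \textbf{if} $x$ is available \textbf{then} offer it, \textbf{else} offer an outcome outside $X$ (any outcome if there is none). As responder, accept exactly the offers outside $X$.
\end{strategy}

\begin{lemma}\label{lem:excl}
Strategy~\ref{str:excl} excludes $X$. Suppose that both parties use it with the same $x$, and that each party's set contains all the outcomes that the other prefers to $x$. Then the strategies form a Nash equilibrium with result $x$.
\end{lemma}
\begin{proof}
There are $\ell_{3-k}+1$ outcomes outside $X$, and they are removed only by the offers of $p^k$. She makes at most $\ell_{3-k}$ offers before a single outcome is left. Hence an outcome outside $X$ is always available, and the result is never in $X$. For the second claim, $p^1$ offers $x$ and $p^2$ accepts, and every outcome that either party prefers to $x$ is excluded.
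\end{proof}

In particular, VAOV is balanced. It remains so if the parties may first exchange non-binding messages, since a party can ignore them.

\section{Ex-Post Equilibrium}
By Lemma~\ref{lem:excl}, a party need not know which outcomes the other prefers to the result. It is enough to know a set of about $m/2$ outcomes that contains them.

\begin{example}
Suppose that $p^1$ ranks six outcomes as $1,2,3,4,5,6$, best first, and $p^2$ ranks them as $5,3,6,2,4,1$. The naming process is $1,5,2,3,3$, so $o_{eq}=3$. To support this result, $p^1$ may exclude either $\{4,5\}$ or $\{5,6\}$, and $p^2$ may exclude $\{1,2,4\}$. Neither has to know which members of her set matter.
\end{example}

We count how many such sets are needed. For $0\le a\le\ell_{3-k}$ and $0\le b\le\ell_k$, let
\[
\Phi_k(a,b)=\binom{m-1-a}{b}\Big/\binom{\ell_k}{b}.
\]
This ratio is non-increasing in $a$ and equals $1$ when $a=\ell_{3-k}$ or $b=0$. Raising $b$ by one multiplies it by at most $m$.

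\begin{lemma}\label{lem:cover}
A set $V$ of size $m-1-a$ has a family of at most $m\Phi_k(a,b)$ subsets of size $\ell_k$ such that every subset of $V$ of size $b$ is contained in one of them.
\end{lemma}
\begin{proof}
A uniformly random subset of size $\ell_k$ contains a given subset of size $b$ with probability $1/\Phi_k(a,b)$. Draw $\lfloor m\Phi_k(a,b)\rfloor\ge(m-1)\Phi_k(a,b)$ subsets independently. The probability that some subset of size $b$ is missed is at most $2^{m-1}e^{-(m-1)}<1$.
\end{proof}

A \textit{path} is a sequence of pairs $(a_1,a_2)$ from $(0,0)$ to $(\ell_2,\ell_1)$ in which each step raises one coordinate by one. It has $m$ pairs. Given a profile, consider the first pair at which $T_1(a_1+1)$ and $T_2(a_2+1)$ intersect. Such a pair exists since $\ell_1+\ell_2+2>m$. The intersection is a single outcome, which we call the \textit{result of the path}.

\begin{lemma}\label{lem:path}
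Suppose that $\Phi_k(a_k,a_{3-k})\le M_k$ along a path, for $k=1,2$. Then VAOV has an ex-post equilibrium that yields the result of the path, in which the plan of $p^k$ has size at most $m^3M_k$.
\end{lemma}
\begin{proof}
Party $p^k$ learns the first intersecting pair $(a_1,a_2)$ and the result $x$. The set $T_{3-k}(a_{3-k}+1)\setminus\{x\}$ has size $a_{3-k}$ and lies in $V=O\setminus T_k(a_k+1)$, which she knows. She learns a member $X$ of the family of Lemma~\ref{lem:cover} that contains this set, and plays Strategy~\ref{str:excl}. The claim follows from Lemma~\ref{lem:excl}.
\end{proof}

Call a pair of numbers $K_1,K_2\ge1$ \textit{adequate} if, for all $0\le a_1\le\ell_2$ and $0\le a_2\le\ell_1$,
\[
K_1\ge\Phi_1(a_1,a_2)\quad\text{or}\quad K_2\ge\Phi_2(a_2,a_1).
\]
This condition describes the whole trade-off between the parties, up to $O(\log m)$ questions.

\begin{theorem}\label{thm:trade}
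\begin{enumerate}
\item If a balanced protocol has an ex-post equilibrium with plans of sizes $K_1,K_2$, then $(2mK_1,2mK_2)$ is adequate.
\item If $(K_1,K_2)$ is adequate, then VAOV has an ex-post equilibrium with plans of sizes at most $m^4K_1$ and $m^4K_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, fix $(a_1,a_2)$ and draw a profile uniformly among those with $T_1(a_1)\cap T_2(a_2)=\emptyset$. Let $x$ be the result. If $x\notin T_2(a_2)$, then the strategy of $p^1$ excludes all of $T_2(a_2)$. Given $\succ_1$, this set is uniform among the subsets of $O\setminus T_1(a_1)$ of size $a_2$. Moreover, $p^1$ uses at most $K_1$ strategies, each excluding at most $\lfloor m/2\rfloor\le\ell_1+1$ outcomes. Therefore,
\[
\Pr[x\notin T_2(a_2)]\le K_1\binom{\ell_1+1}{a_2}\Big/\binom{m-a_1}{a_2}\le\frac{mK_1}{\Phi_1(a_1,a_2)}.
\]
In the same way, $\Pr[x\notin T_1(a_1)]\le mK_2/\Phi_2(a_2,a_1)$. The two sets are disjoint, so one of these probabilities is at least $1/2$.

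For the second part, we build a path that raises $a_2$ only when $\Phi_1(a_1,a_2)\le K_1$, and raises $a_1$ only when $\Phi_2(a_2,a_1)\le K_2$. Adequacy provides such a step when neither coordinate is maximal. When $a_k$ is maximal we have $\Phi_k=1$, so the other coordinate may be raised. Thus $\Phi_k$ starts at $1$, increases only from a value of at most $K_k$, and then increases by a factor of at most $m$. Apply Lemma~\ref{lem:path} with $M_k=mK_k$.
\end{proof}

When the parties have the same number of questions, the threshold has a closed form.

\begin{theorem}\label{thm:nash}
VAOV has an ex-post equilibrium with result $o_{eq}$ in which each party asks at most $\frac m2\log\frac43+O(\log m)$ questions. In every ex-post equilibrium of a balanced protocol, some party asks at least $\frac m2\log\frac43-O(\log m)$ questions at some profile.
\end{theorem}
\begin{proof}
Put $u_k=\ell_{3-k}-a_k$. Expanding the binomial coefficients gives the first identity below, and the second is the negative binomial series:
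\[
\Phi_k(a_k,a_{3-k})=\binom{\ell_k+u_k}{u_k}\Big/\binom{u_1+u_2}{u_k},
\qquad
\sum_{u\ge0}\binom{\ell+u}{u}4^{-u}=\Big(\frac43\Big)^{\ell+1}.
\]
The path that alternates between the coordinates, starting with that of $p^{even}$, has result $o_{eq}$. Along it $|u_1-u_2|\le1$, so
$\binom{u_1+u_2}{u_k}\ge2^{u_1+u_2}/m\ge4^{u_k}/(2m)$.
Hence $\Phi_k\le2m(4/3)^{\ell_k+1}$, and Lemma~\ref{lem:path} gives the upper bound.

For the lower bound, let $t_u=\binom{\ell_1+u}{u}4^{-u}$. For $u\ge\ell_1$ we have $t_{u+1}\le t_u/2$. Therefore some $u\le\ell_1$ has $t_u\ge(4/3)^{\ell_1+1}/(\ell_1+2)$. At $u_1=u_2=u$, both $\Phi_1$ and $\Phi_2$ are at least $t_u$. By Theorem~\ref{thm:trade}, some plan has size at least $t_u/(2m)$.
\end{proof}

\subsection{Random Preferences}
Suppose now that the two orders are independent and uniform. We still require an equilibrium at every profile, but we measure the expected number $Q_k$ of questions that $p^k$ asks. The next lemma says that, for small ranks, a party needs one question for each position that the other party concedes.

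\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item Every ex-post equilibrium of a balanced protocol, with result $x$, has $Q_k\ge\E[r_{3-k}(x)]-\log m$.
\item Let $x$ be a function of the profile with $r_1(x)\le\ell_2$ and $r_2(x)\le\ell_1$. Then VAOV has an ex-post equilibrium with result $x$ and
\[
Q_k\le\E[r_{3-k}(x)]+O\big(\E[r_{3-k}(x)^2]/m+\log m\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\succ_k$. For a leaf $w$ of the tree of $p^k$, let $d_w$ be its depth, and let $R_w$ be the largest $r$ such that its strategy excludes all of $T_{3-k}(r)$. At most half of the outcomes are excluded. Hence $R_w\le m/2$ and $\Pr[R_w\ge r]\le2^{-r}$, which gives $\E[2^{R_w}]\le m$. The leaf that is reached has $R_w\ge r_{3-k}(x)$. Writing $d$ for its depth, we get
\[
\E\big[2^{r_{3-k}(x)-d}\big]\le\sum_w2^{-d_w}\,\E[2^{R_w}]\le m .
\]
Jensen's inequality and averaging over $\succ_k$ prove the first part.

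For the second part, $p^k$ learns $x$ and $b=r_{3-k}(x)$. She then learns a set that contains the $b$ outcomes that the other prefers to $x$, from the family of Lemma~\ref{lem:cover} with $V=O\setminus\{x\}$, and plays Strategy~\ref{str:excl}. This takes $\log\Phi_k(0,b)+O(\log m)$ questions. If $b\le m/8$, then
\[
\Phi_k(0,b)=\prod_{t=0}^{b-1}\frac{m-1-t}{\ell_k-t}\le\prod_{t=0}^{b-1}\Big(2+\frac{t+1}{\ell_k-t}\Big)\le2^{b+O(b^2/m)}.
\]
If $b>m/8$, then $\log\Phi_k(0,b)\le m\le64b^2/m$.
\end{proof}

It remains to find how small the two ranks can be together. This is a standard birthday computation.

\begin{lemma}\label{lem:birthday}
Fix $\lambda>0$ and let $Z_\lambda=\min_o\big(\lambda r_1(o)+r_2(o)/\lambda\big)$. Then $\Pr[Z_\lambda>z]\le e^{-z^2/(2m)}$ for $z\ge0$, and $\E[Z_\lambda]/\sqrt m\to\sqrt{\pi/2}$.
\end{lemma}
\begin{proof}
If $z\ge(m-1)\min\{\lambda,1/\lambda\}$, the favorite of one of the parties shows that the probability is $0$. Otherwise, let $n_t$ be the number of integers $r\ge0$ with $\lambda t+r/\lambda\le z$. Reveal the values $r_2(o)$ in the order of $p^1$. The numbers $n_t$ are non-increasing. So, given that the first $t$ outcomes have weighted rank above $z$, the next has weighted rank at most $z$ with probability $n_t/(m-t)$. Hence $\Pr[Z_\lambda>z]$ is either $0$ or $\prod_t(1-n_t/(m-t))$.

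The sum $\sum_tn_t$ counts the lattice points of a triangle of area $z^2/2$, and is at least this area. This proves the tail bound. For $z=\zeta\sqrt m$ with $\zeta$ fixed, the factors with $n_t>0$ have $t,n_t=O(\sqrt m)$, and $\sum_tn_t=z^2/2+O(\sqrt m)$. The probability thus tends to $e^{-\zeta^2/2}$. Integrating over $\zeta$, by dominated convergence, completes the proof.
\end{proof}

\begin{theorem}\label{thm:avg}
Fix $q_1,q_2>0$, let the orders be independent and uniform, and let $m$ be sufficiently large. If $q_1q_2>\pi/8$, then VAOV has an ex-post equilibrium with $Q_1\le q_1\sqrt m$ and $Q_2\le q_2\sqrt m$. If $q_1q_2<\pi/8$, then no balanced protocol has one.
\end{theorem}
\begin{proof}
Let $\lambda=\sqrt{q_1/q_2}$. If such an equilibrium exists, Lemma~\ref{lem:rank} gives
\[
\E[Z_\lambda]\le\lambda Q_2+Q_1/\lambda+O(\log m)\le2\sqrt{q_1q_2m}+O(\log m).
\]
By Lemma~\ref{lem:birthday}, this fails for large $m$ when $q_1q_2<\pi/8$.

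Now assume $q_1q_2>\pi/8$, and let $x$ attain $Z_\lambda$. If $x$ violates the rank bounds of Lemma~\ref{lem:rank}, replace it by $o_{eq}$. This happens only when $Z_\lambda=\Omega(m)$, which has probability $e^{-\Omega(m)}$. The tail bound also gives $\E[r_k(x)^2]=O(m)$.

Let $(\rho_1,\rho_2)$ be a limit point of $(\E[r_1(x)],\E[r_2(x)])/\sqrt m$. By Lemma~\ref{lem:birthday}, $\mu\rho_1+\rho_2/\mu\ge\sqrt{\pi/2}$ for all $\mu>0$, with equality at $\mu=\lambda$. The derivative in $\mu$ vanishes there, so $\lambda\rho_1=\rho_2/\lambda=\sqrt{\pi/8}$. Thus $\rho_2<q_1$ and $\rho_1<q_2$, and the second part of Lemma~\ref{lem:rank} gives the equilibrium.
\end{proof}

\section{Ex-Post SPE}
In an ex-post SPE a party must act optimally after every history, against every order that is consistent with her answers. We show that in VAOV this leaves very little room for uncertainty. When we take the viewpoint of one party, we label the outcomes $1,2,\dots$ in her order, best first.

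\begin{definition}
Two orders of the other party are \emph{similar} if they agree on every pair $\{a,b\}$ with $|a-b|\ge2$. Let $N(m)$ be the number of similarity classes.
\end{definition}

Any order can be turned into any other by adjacent swaps of pairs on which they disagree. So two orders are similar exactly when they are connected by swaps of adjacent outcomes with consecutive labels. Stanley~\cite[Theorem~2.2]{stanley12} proved that the number of classes of this relation is
\[
N(m)=\sum_{t=0}^{\lfloor m/2\rfloor}(-1)^t(m-t)!\binom{m-t}{t}.
\]
For $m=3,4,5,6$ this gives $2,8,42,258$. After division by $m!$, term $t$ has absolute value at most $1/t!$ and tends to $(-1)^t/t!$. Hence $N(m)\sim m!/e$.

We will show that knowing the class is enough. Call an offer $o\in S$ \textit{optimal} if the responder's favorite among $o$ and $f(S\setminus\{o\})$ is $f(S)$. The difficulty is to find one offer that is optimal against a whole class.

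\begin{example}
Let $S=\{1,2,3\}$ be labeled by the proposer. The orders $123$, $132$ and $213$ of the responder form a class, and $f(S)=1$ for all three. Against $132$, the offering strategy of~\cite{erlich18} offers $2$. Against $213$ this offer would be accepted, so it is not optimal. The offer $3$ is optimal against all three orders.
\end{example}

Let $s=|S|\ge2$, $h=\lfloor s/2\rfloor+1$ and $g=\lceil s/2\rceil$. As in~\cite{erlich18}, let $U^i$ be the $h$ best outcomes of $p^i$ in $S$, let $U^j$ be the $g$ best outcomes of $p^j$, and let $L^i,L^j$ be their complements in $S$. Put $I=L^i\cap L^j$ and $J=U^i\cap U^j$. Then $|L^i|=g-1$ and $|J|=|I|+1$.

In steps $0,\dots,s$ of the naming process, $p^i$ has $h$ moves and $p^j$ has $g$ moves, so $f(S)\in J$. The process on $S\setminus\{o\}$ ends by step $s-1$. Its result is therefore among the $h-1$ best remaining outcomes of $p^i$ and the $g$ best remaining outcomes of $p^j$.

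\begin{lemma}\label{lem:optimal}
\begin{enumerate}
\item Let $w\in I$ and $o\in L^i$, possibly equal. If no outcome of $U^i$ lies between $o$ and $w$ in the order of $p^j$, then $o$ is optimal.
\item If both parties prefer some $x\in J$ to the rest of $J$, then every $o\in U^i\setminus J$ is optimal.
\item If $|J|=1$, then every $o\in U^i$ is optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item The outcome $w$ is never named, so $f(S\setminus\{w\})=f(S)$. Each outcome of $U^i$ has the same two ranks in $S\setminus\{o\}$ as in $S\setminus\{w\}$, and both processes end in $U^i$. Hence $f(S\setminus\{o\})=f(S)$. The responder prefers $f(S)\in J$ to $w$, and thus also to $o$.
\item Both $f(S)$ and $f(S\setminus\{o\})$ lie in $J$, so by Pareto optimality both equal $x$. The responder prefers $x$ to $o\in L^j$.
\item Let $J=\{x\}$. By the previous part, it remains to consider $o=x$. We have $f(S\setminus\{x\})\in U^i\setminus\{x\}\subseteq L^j$, so the responder prefers $x$.\qedhere
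\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:common}
For every available set $S$ with $|S|\ge2$ and every similarity class of orders of $p^j$, some offer is optimal against all the orders in the class.
\end{lemma}
\begin{proof}
Relabel $S$ as $1,\dots,s$ in the order of $p^i$. Outcomes that are not consecutive in $S$ are not consecutive in $O$. It thus suffices to treat a similarity class $\mathcal C$ of orders on $S$.

If $s=2$, every offer gives the responder her favorite. If $s=3$, then $f(S)=2$ when $1$ is the responder's worst outcome, and $f(S)=1$ otherwise. After a rejection, $p^i$ gets her favorite of the other two outcomes. Hence the offer $3$ is optimal if $\mathcal C$ ranks $1$ above $3$, and the offer $1$ is optimal otherwise.

Let $s\ge4$. Then $h\ge3$, $U^i=\{1,\dots,h\}$ and $L^i=\{h+1,\dots,s\}$. We write $I(\sigma)$, $J(\sigma)$ and $U^j(\sigma)$ for the sets defined by an order $\sigma\in\mathcal C$.

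\textit{Case 1: $I(\sigma)\ne\emptyset$ for every $\sigma\in\mathcal C$.} Let $w(\sigma)$ be the worst outcome of $L^i$ under $\sigma$, so $w(\sigma)\in I(\sigma)$. Let $W=\{w(\sigma):\sigma\in\mathcal C\}$. Two distinct members of $W$ are ordered differently by two orders of $\mathcal C$, so they are consecutive, and $|W|\le2$. If $W=\{h+1,h+2\}$, let $o=h+2$ when $\mathcal C$ ranks $h$ above $h+2$, and let $o=h+1$ otherwise. For any other $W$, take any $o\in W$.

Suppose that some $\sigma\in\mathcal C$ ranks an outcome $c\le h$ below $o$ and above $w(\sigma)$. Another order of $\mathcal C$ ranks $w(\sigma)$ above $o$, so it disagrees with $\sigma$ on $\{o,c\}$ or on $\{c,w(\sigma)\}$. This forces $c=h$ and $W=\{h+1,h+2\}$. If $o=h+2$, then $\sigma$ ranks $h+2$ above $h$. If $o=h+1$, then $\sigma$ ranks $h$ above $h+2$. Both contradict the choice of $o$. By the first part of Lemma~\ref{lem:optimal}, $o$ is optimal against every order of $\mathcal C$.

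\textit{Case 2: $I(\sigma_0)=\emptyset$ for some $\sigma_0\in\mathcal C$.} Then $U^j(\sigma_0)=L^i\cup\{z\}$ for some $z\le h$. Let $Y=\{1,\dots,h-1\}\setminus\{z\}$, which is non-empty. The order $\sigma_0$ ranks all of $L^i$ above all of $Y$. These pairs are not consecutive, so every $\sigma\in\mathcal C$ does the same. If $J(\sigma)$ contains some $y\in Y$, it follows that $U^j(\sigma)=L^i\cup\{y\}$ and $J(\sigma)=\{y\}$. Therefore, for every $\sigma\in\mathcal C$, either $|J(\sigma)|=1$, or $J(\sigma)=\{z,h\}$ and $z<h$. If every order of the second kind ranks $z$ above $h$, then any $o\in Y$ is optimal throughout $\mathcal C$, by the second and third parts of Lemma~\ref{lem:optimal}.

Otherwise, some $\sigma_1$ has $J(\sigma_1)=\{z,h\}$ and ranks $h$ above $z$. Since $\sigma_0$ ranks $z$ above $h$, we get $z=h-1$ and $Y=\{1,\dots,h-2\}$. The single outcome of $I(\sigma_1)$ is below $h$ in $\sigma_1$ and above $h$ in $\sigma_0$, so it is $h+1$. Thus $\sigma_1$ ranks $h-1$ above $h+1$, and $h$ above $Y$, and every order of $\mathcal C$ agrees on these pairs.

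It follows that every order of $\mathcal C$ has $Y$ at the bottom and ranks $h-1$ above $h+1$. There are $g+1$ outcomes outside $Y$. So, both in $S$ and in $S\setminus\{h+1\}$, the $g$ best outcomes of $p^j$ include $h-1$ and avoid $Y$, while the $h-1$ best outcomes of $p^i$ are $Y\cup\{h-1\}$. Both processes therefore end by step $s-1$ with the result $h-1$, and the offer $h+1$ is optimal throughout $\mathcal C$.
\end{proof}

The responses are easier.

\begin{lemma}\label{lem:respond}
Whether a responder prefers an offer $o\in S$ to $f(S\setminus\{o\})$ depends only on her own order and the similarity class of the other party's order.
\end{lemma}
\begin{proof}
It suffices to consider one swap, in the other party's order, of two outcomes $a,b$ that are adjacent in both orders. Merge $a$ and $b$ into one label at the leaves of the game tree. The two profiles induce the same strict orders on the labels, so backward induction gives the same label at every node. Hence $f(S\setminus\{o\})$ either stays the same or changes between $a$ and $b$. In the latter case $o\notin\{a,b\}$, and the responder compares $o$ with $a$ and with $b$ in the same way.
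\end{proof}

\begin{theorem}\label{thm:spe}
VAOV has an ex-post SPE in which each party asks at most $q$ questions if and only if $q\ge\lceil\log N(m)\rceil$. More precisely, there is an ex-post SPE with both plans of size at most $N(m)$. In every ex-post SPE, the plan of $p^{even}$ has size at least $N(m)$ and the plan of $p^{odd}$ has size at least $N(m-1)$.
\end{theorem}
\begin{proof}
Let each party learn the similarity class of the other's order. By Lemmas~\ref{lem:common} and~\ref{lem:respond}, she can then choose, after every history, an action that attains the backward induction result. Such strategies form a SPE.

For the lower bound, label the outcomes by the order of $p^{even}$, and let $b\ge a+2$. Consider a history at which $\{a,a+1,b\}$ is available and she is offered $a+1$. A rejection leads to the favorite of $p^{odd}$ in $\{a,b\}$. So in a SPE she accepts exactly when $p^{odd}$ prefers $b$ to $a$. Her strategy therefore determines the similarity class, and she uses at least $N(m)$ strategies.

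Now label the outcomes by the order of $p^{odd}$, and consider only the orders of $p^{even}$ that rank $m$ first. Let $a+2\le b<m$, and suppose that $\{a,a+1,b,m\}$ is available and $p^{odd}$ is offered $a+1$. A rejection leads to $f(\{a,b,m\})$, which is the favorite of $p^{even}$ in $\{a,b\}$. Hence the strategy of $p^{odd}$ determines the similarity class of the other's order on $\{1,\dots,m-1\}$.
\end{proof}

In contrast with Theorem~\ref{thm:avg}, random preferences hardly reduce this cost.

\begin{corollary}
With independent uniform orders, $p^{even}$ asks at least $\log m!-6$ questions in expectation in every ex-post SPE of VAOV.
\end{corollary}
\begin{proof}
Her answers determine the class $\mathcal C$ of the other's order $\sigma$. Their expected number is thus at least the entropy of $\mathcal C$, which is $\log m!-\E[\log|\mathcal C|]$. Now $\log|\mathcal C|$ is at most the number of pairs $\{a,a+1\}$ that are ordered in both ways within $\mathcal C$. Only $a-1$ and $a+2$ can lie between the members of such a pair in $\sigma$. Two given outcomes are at most three positions apart with probability at most $6/m$, so $\E[\log|\mathcal C|]\le6$.
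\end{proof}

\subsection{Other Protocols}
Does every protocol that implements $RC$ need so much information? Consider the following protocol of \textit{growing lists}, a variant of those in~\cite{barbera22,echenique26}. Party $p^{odd}$ offers a non-empty list of outcomes. A party who receives a list either picks the result from it, or answers with any strictly longer list.

Let $v=\min_o\max\{r_1(o),r_2(o)\}$. For a party $p^i$ with opponent $p^j$, let $y_i(c)$ be her favorite outcome in $T_j(c+1)$, and let $x_i=y_i(v)$. Then $x_i$ is her favorite outcome in $RC$.

\begin{lemma}\label{lem:list}
If $p^i$ must offer a list that omits at most $c$ outcomes, then the SPE result is $y_i(\min\{c,v\})$. A list that omits at most $v$ outcomes leads to the receiver's favorite in it.
\end{lemma}
\begin{proof}
We use induction on $c$. Suppose that $p^i$ offers a list that omits $n\le c$ outcomes, and let $y$ be the favorite of $p^j$ in it, so $r_j(y)\le n$. If $n=0$, the result is $y$.

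If $1\le n\le v$, a counter-offer leads at best to $y_j(n-1)$. This outcome has rank less than $v$ for $p^i$, so by the definition of $v$ it has rank at least $v\ge r_j(y)$ for $p^j$. The result is again $y$.

If $n>v$, then $p^j$ can obtain $x_j$, so the result has rank at most $v$ for her.

In all cases the result lies in $T_j(\min\{c,v\}+1)$. Party $p^i$ obtains her favorite in this set by omitting exactly the outcomes that $p^j$ prefers to it.
\end{proof}

In particular, the SPE result is $o_{eq}$, as in VAOV. The lemma also shows that the following strategy is optimal after every history.

\begin{strategy}[\textsc{List Strategy}]\label{str:list}
Let $\Lambda_i$ be the list that omits $T_j(v)\setminus\{x_i\}$. At the opening move, offer $\Lambda_i$. Given a list that omits $n$ outcomes, let $y$ be the favorite of $p^i$ in it. \textbf{If} $n\le v$ or $y\succeq_ix_i$ \textbf{then} pick $y$, \textbf{else} offer $\Lambda_i$.
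\end{strategy}

This strategy uses the set $T_j(v)$ itself, whereas Strategy~\ref{str:excl} needed only a large superset. To prove that this cannot be avoided, we describe the orders against which a given strategy is sub-game perfect.

Consider any finite perfect-information protocol, and fix an order and a strategy of $p^i$. For a node $\nu$, let $M(\nu)$ be the set of results that can be reached from $\nu$ when $p^i$ follows her strategy. Given an order of $p^j$, let $\best(M)$ be her favorite in a non-empty set $M$.

\begin{lemma}\label{lem:menu}
The strategy of $p^i$ is part of a SPE if and only if, at each of her nodes, the chosen child $\nu$ and every other child $\nu'$ satisfy
\begin{equation}\label{eq:menu}
\best(M(\nu))\succeq_i\best(M(\nu')).
\end{equation}
In that case, the SPE result is $\best(M(\mathrm{root}))$.
\end{lemma}
\begin{proof}
In a SPE, $p^j$ plays a best response in every subgame, so the result from any node $\nu$ is $\best(M(\nu))$. Optimality of the moves of $p^i$ then gives~\eqref{eq:menu}. Conversely, if~\eqref{eq:menu} holds, induction from the leaves shows that backward induction assigns $\best(M(\nu))$ to every node $\nu$, and that the moves of $p^i$ attain these results.
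\end{proof}

Let $F_n$ denote the Fibonacci numbers, with $F_1=F_2=1$. Recall that $\sum_t\binom{n-t}{t}=F_{n+1}$ and $F_n=\Theta(\varphi^n)$, where $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:golden}
The protocol of growing lists has an ex-post SPE with both plans of size at most $mF_{m+1}$. In every finite perfect-information protocol whose SPE result is in $RC$ at every profile, each plan of an ex-post SPE has size at least $F_{m-2}/m^2$. Thus the optimal number of questions per party over these protocols is $m\log\varphi\pm O(\log m)$.
\end{theorem}
\begin{proof}
To play Strategy~\ref{str:list}, $p^i$ needs only $x_i$ and the set $T_j(v)$, whose size is $v$. By the definition of $v$, this set is disjoint from $T_i(v)$. Given her own order, there are thus at most $m\sum_v\binom{m-v}{v}=mF_{m+1}$ possibilities.

For the lower bound, let $p^i$ be either party, and label the outcomes $1,\dots,m$ in her order. Fix an integer $v$ with $1\le v\le m-2$, and let $x=v+1$. For each $B\subseteq\{v+3,\dots,m\}$, define an order $\succ_B$ of $p^j$ as follows. It starts with the outcomes of $B\cup\{v+2\}$ by decreasing label. Then comes $x$, and then the remaining outcomes by increasing label.

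If $|B|=v-1$, then $x$ has rank $v$ for both parties and every other outcome has a larger rank for one of them, so $RC=\{x\}$. If $|B|\ge v+1$, then the outcome $v+2$ has ranks $v+1$ and $|B|$, while $r_j(x)=|B|+1$, so $x\notin RC$.

Let $\best_B$ denote the favorite under $\succ_B$. If $M$ meets $B\cup\{v+2\}$, then $\best_B(M)$ is the largest label in the intersection. Otherwise, it is $x$ when $x\in M$, and $\min M$ when $x\notin M$. This second value does not depend on $B$, and it is at most every label of $M$ that exceeds $x$. Consequently, for all $B$, $B'$ and $M$,
\begin{equation}\label{eq:union}
\best_{B\cup B'}(M)=\max\{\best_B(M),\best_{B'}(M)\}.
\end{equation}

Suppose that one strategy of $p^i$ is part of a SPE with result $x$ against both $\succ_B$ and $\succ_{B'}$. In terms of labels, condition~\eqref{eq:menu} reads $\best(M(\nu))\le\best(M(\nu'))$. By~\eqref{eq:union}, it also holds for $\succ_{B\cup B'}$. By Lemma~\ref{lem:menu}, the same strategy is part of a SPE against $\succ_{B\cup B'}$, and the result is again $x$.

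Now take all the sets $B$ of size $v-1$ for which the plan of $p^i$ selects a given strategy. By the previous paragraph, their union yields the SPE result $x$. This result is in $RC$, so the union has at most $v$ elements, and there are at most $v$ such sets. The plan therefore has size at least $\binom{m-v-2}{v-1}/v$. These binomial coefficients sum over $v$ to $F_{m-2}$, so some $v$ gives the claimed bound.
\end{proof}

\section{Conclusion}
We measured how much two negotiators must know about each other for a pure ex-post equilibrium to exist. In VAOV, about $0.208m$ bits per party are needed in the worst case, and order $\sqrt m$ bits on average for independent uniform orders. No balanced protocol improves the leading terms. Sub-game perfection in VAOV requires almost the entire order of the other party. The best perfect-information protocol for $RC$ requires about $0.694m$ bits. Two protocols with the same SPE result at every profile can thus place very different demands on the parties' knowledge.

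Several questions remain. Our covering families are random and exponentially large, and it would be useful to have efficiently computable plans with the same number of questions. We have not treated mixed strategies or unreliable answers. Finally, a party's questions may depend on her own order. Our lower bounds still hold if each party only sees a fixed summary of the other's order, but we do not know the thresholds in that model.

\section{Appendix}
For completeness, we prove the description of the SPE result in the form used above.

\begin{proof}[Proof of Lemma~\ref{lem:f}]
We use induction on $s=|S|$. The case $s=1$ is trivial. For $s\ge2$, an offer $o$ leads to the responder's favorite among $o$ and $f(S\setminus\{o\})$. Suppose that the naming process on $S$ ends at step $t\le s$ with $x=f(S)$. Let $A$ and $B$ be the sets named by $p^i$ and $p^j$. Then $A\cap B=\{x\}$ and $|A\cup B|=t$.

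We first show that no offer leads to an outcome $y\succ_ix$. Such a $y$ lies in $A\setminus\{x\}$, and hence outside $B$. Since $B$ is a top segment of the responder's order, both $o$ and $f(S\setminus\{o\})$ must lie outside $B$. But if $o\notin B$, then in the process on $S\setminus\{o\}$ the responder names only outcomes of $B$ up to step $t$, and neither party reaches $x$ later than before. That process therefore ends by step $t$, with a result in $B$, which is a contradiction.

It remains to find an offer that leads to $x$. If $t<s$, take $o\notin A\cup B$, whose removal does not change the process. If $t=s$, then step $s$ belongs to $p^i$ and $|A|\ge2$, and we take $o\in A\setminus\{x\}$. Up to step $s-1$ of the process on $S\setminus\{o\}$, the parties name only outcomes of $A\setminus\{o\}$ and of $B$, respectively, and these sets share only $x$. In both cases $f(S\setminus\{o\})=x$, and the responder prefers $x$ to $o$ because $o\notin B$.
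\end{proof}

\end{document}
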